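# Shape control of clustered tensegrity systems with one motor and light sliding beads

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that one motor can reproduce the action of any number of independently driven strings in a tensegrity. The strings are clustered into one massless string over frictionless pulleys, and a passive bead of mass $\mu$ slides on each segment. The beads start at rest in generic positions, and contacts between members are ignored. A feedback law for the single tension then delivers a separate commanded tension to every segment, with an impulse error of order $\sqrt\mu$ for small $\mu$. The commands may range over any compact set of positive tensions below the motor's limit. As $\mu\to0$, every finite-time motion of the structure with one motor per string is recovered under the same tension limit, and no other limit motions arise while the beads stay bounded. The order $\sqrt\mu$ is optimal. With enough drag on the beads, the estimate is uniform in time as long as the nodal motion stays bounded and nondegenerate. The law switches among finitely many tension programs, whose existence is proved without quantitative bounds.

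## 1. Introduction

Tendons that cross several joints let an animal move many bones with few muscles. Tensegrity structures need the same economy. Their many strings allow large changes of shape, but a motor on every string takes away much of their advantage in mass.

In a traditional tensegrity system (TTS), each string joins two nodes and can be driven separately. In a clustered tensegrity system (CTS), adjacent strings are replaced by a continuous string that passes over pulleys and needs only one motor. Moored and Bart-Smith studied the prestress and stability of such structures [1]. Ma *et al.* designed clustered cable domes and cable nets [2, 3]. Ma, Chen, and Skelton derived the general dynamics and reduced shape control to a linear equation for the active tensions [4]. They noted that this equation need not have a solution. Indeed, all segments of a clustered string carry the same tension, so $k$ motors generate at most a $k$-dimensional space of nodal forces. Clustering appears to save motors only by giving up motions.

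Other ways to do more with few actuators have been studied. Li *et al.* used time-division multiplexing in tendon-driven arms [5], and Penn built a multi-axis actuator driven by one vibrating transducer [6]. Martínez *et al.* obtained approximate tracking with oscillatory inputs [7]. These inputs take both signs and grow without bound as the accuracy improves, so a string cannot supply them. The bounded-amplitude case is listed in [7] as an open direction. Sarychev steered a chain of particles between any two states with two bounded forces [8], using the recurrence method of Lobry and Bonnard [9, 10]. However, such steering does not prescribe the path between the states.

This paper proves that the motions lost by clustering can all be recovered by threading one light bead on each segment. The main results assume an ideal string and tension source (Assumption 2.1) and generic initial bead positions.

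1. One tension emulates $m$ independent tensions in real time, for any $m$, with impulse error $O(\sqrt\mu)$ along bounded nodal motions. If the commands lie in a compact set on which the largest tension is below the motor's limit and less than $\lambda$ times the smallest, each segment stays shorter than $\lambda$ times its chord (Theorem 6.1).
2. On finite time intervals, one motor with tension limit $T$ approximates every motion available to $m$ motors with limit $T$. With bounded bead excursions, it has no other limit motions (Theorem 6.2).
3. The shape control law of [4] can be run with one motor wherever its equation for the *unclustered* structure has a solution in that compact set (Theorem 6.3).

Two classical effects are involved. Modulating the tension of a string excites transverse vibration, as Melde observed [11]. Vibration changes the mean force that a string exerts on its supports, as Rayleigh computed [12]. Here, a bead with normalized energy $\Lambda$ divides the mean transmitted tension by $\Lambda$. The main point is that one tension can set the energies of all beads separately, even when the beads and segments are identical. Averaging over a fast controlled subsystem follows Gaitsgory [13], and the switching rule is Blackwell's approachability rule [14]. The fast subsystem here is singular and has one conserved quantity per bead, so the estimates are proved directly.

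Section 2 fixes the notation, and Section 3 gives the dynamics. Section 4 finds the mean force transmitted by a segment. Section 5 proves that the beads can be steered simultaneously and builds the tension programs. Section 6 gives the control law, the main theorems, and two lower bounds. Section 7 contains two examples, and Section 8 concludes.

## 2. Notations of the beaded clustered tensegrity system

### 2.1 Assumptions of structural members

**Assumption 2.1.**

**Driven string:** 1) It is massless and runs over frictionless point pulleys at the nodes. 2) Its tension $u(t)\in[0,T]$ is the control variable and may switch instantly.

**Beads:** 1) Each segment carries one point mass $\mu$ that slides without friction. 2) Each bead is subject to the gravitational acceleration $g$ and to a drag force equal to $-\gamma\mu$ times its velocity, where $\gamma\ge0$. The value $\gamma=0$ is allowed. 3) The beads start at rest.

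**Structure:** 1) The mass matrix $M$ of the free nodes is constant and positive definite. 2) Contacts between members are ignored. 3) The positions and velocities of nodes and beads are measured.

### 2.2 Coordinates and clustering

Let $n$ be the vector of free nodal coordinates. There may or may not be pinned nodes. The driven string has $m$ segments. Segment $i$ joins nodes at $a_i,b_i\in\mathbb R^3$, and its bead is at $x_i$. Its chord length, chord direction, and string length are

$$
l_i=|b_i-a_i|,\qquad d_i=\frac{b_i-a_i}{l_i},\qquad L_i=|x_i-a_i|+|x_i-b_i|.
$$

The corresponding TTS has $m$ straight, separately driven strings on the same chords.

Any connected network of strings can be treated in this way. If it has an Euler trail, the clustered string follows that trail. Otherwise, replace each string by two parallel strings, each carrying half its tension. This leaves the motions unchanged, and the doubled network has an Euler circuit.

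### 2.3 Generic positions and admissible tensions

Let $\theta_i$ be the angle at $x_i$ in the triangle $a_ix_ib_i$. The bead positions are **generic** if

$$
0<\theta_i<\pi,\qquad |x_i-a_i|\ne|x_i-b_i|,\qquad \theta_i\ne\theta_j\quad(i\ne j). \tag{1}
$$

These conditions depend only on the shapes of the triangles. They define an open set of full measure, which contains positions arbitrarily close to the chords.

For $\lambda>1$, the admissible tension vectors form the open set

$$
\mathcal T_\lambda=\Big\{\tau\in(0,T)^m:\ \max_i\tau_i<\lambda\min_i\tau_i\Big\}.
$$

Every compact subset of $(0,T)^m$ lies in $\mathcal T_\lambda$ for some $\lambda$.

## 3. Nonlinear dynamics formulation

### 3.1 Equations of motion

The TTS with tension vector $\tau$ obeys

$$
M\ddot n=f(t,n,\dot n)-A(n)\tau, \tag{2}
$$

where the equilibrium matrix $A$ has columns $\nabla_n l_i$. The force $f$ collects the bars, passive strings, damping, and external loads. It is measurable in $t$. On the states where all members have positive length, it is locally bounded and locally Lipschitz in $(n,\dot n)$, uniformly on bounded time intervals. A *motion* always means a solution that stays in these states.

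In the beaded CTS, segment $i$ pulls its end nodes with the forces

$$
F_i^a=u\,\frac{x_i-a_i}{|x_i-a_i|},\qquad F_i^b=u\,\frac{x_i-b_i}{|x_i-b_i|}.
$$

With $P_i=F_i^a+F_i^b$, its bead obeys

$$
\mu\ddot x_i=-P_i+\mu g-\gamma\mu\dot x_i. \tag{3}
$$

For any command $\tau(t)$, the nodal equation of the CTS can be written as

$$
M\ddot n=f(t,n,\dot n)-A(n)\tau+r, \tag{4}
$$

where $r$ is assembled from the force errors $F_i^a-\tau_id_i$ and $F_i^b+\tau_id_i$.

The control law uses no model of the structure. It needs only bounds of the form

$$
0<l_-\le l_i\le l_+,\qquad |\dot a_i|,\ |\dot b_i|,\ |\ddot a_i|,\ |\ddot b_i|\le V. \tag{5}
$$

These also bound $\dot d_i$ and $\ddot d_i$.

### 3.2 Fast time and axial angular momentum

Put $\varepsilon=\sqrt\mu$, $s=t/\varepsilon$, and $w_i=\varepsilon\dot x_i$. Eq. (3) becomes

$$
\frac{dx_i}{ds}=w_i,\qquad \frac{dw_i}{ds}=-u\,\nabla_{x_i}L_i+\varepsilon^2g-\gamma\varepsilon w_i. \tag{6}
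$$

Since $F_i^a$ is parallel to $x_i-a_i$ and $F_i^b$ is parallel to $x_i-b_i$,

$$
(x_i-a_i)\times P_i=l_i\,d_i\times F_i^b. \tag{7}
$$

Thus the string exerts no moment about its chord. The scaled axial angular momentum $h_i=((x_i-a_i)\times w_i)\cdot d_i$ satisfies

$$
\dot h_i=-\gamma h_i-(\dot a_i\times w_i)\cdot d_i+((x_i-a_i)\times w_i)\cdot\dot d_i+\varepsilon((x_i-a_i)\times g)\cdot d_i. \tag{8}
$$

The motor cannot change $h_i$ directly, but the motion of the nodes can. The control law will have to cancel this drift.

## 4. Statics of a beaded segment

### 4.1 Effective tension

Define the **effective tension** of segment $i$ by

$$
\sigma_i=\tfrac12(F_i^a-F_i^b)\cdot d_i=u\,c_i,\qquad
c_i=\frac12\left(\frac{x_i-a_i}{|x_i-a_i|}-\frac{x_i-b_i}{|x_i-b_i|}\right)\cdot d_i.
$$

Clearly $c_i\le1$. Also $c_i\ge0$, because the gradient of the Euclidean norm is monotone. Hence $0\le\sigma_i\le u$.

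A function $q(t)$, depending on $\mu$, has **small impulse** if

$$
\Big|\int_{t_1}^{t_2}q\,dt\Big|\le C\varepsilon\,(1+t_2-t_1)\qquad\text{for all }t_1\le t_2, \tag{9}
$$

with $C$ independent of $\mu$. This property survives multiplication by a matrix function that is bounded and Lipschitz uniformly in $\mu$. To see this, split the interval into pieces of length at most one and integrate by parts.

**Lemma 4.1.** *Suppose that Eq. (5) holds, $0\le u\le T$, and $|x_i-a_i|\le R$. For small $\mu$, the functions $F_i^a-\sigma_id_i$ and $F_i^b+\sigma_id_i$ have small impulse.*

*Proof.* Drop the index, and take $\varepsilon\le1$ and $\gamma\varepsilon\le\frac12$. Let $W$ be the maximum of $|w|$ on a compact initial interval, attained at fast time $s_*$. On that interval, Eq. (6) gives $|dw/ds|\le 2T+|g|+W/2$.

If $s_*\le1$, use $w(0)=0$. If $s_*>1$, use that the integral of $w$ over $[s_*-1,s_*]$ has norm at most $2R+V$. In either case,

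$$
W\le 2R+V+2T+|g|+W/2.
$$

So $w$ is bounded independently of $\mu$.

Since $\mu\dot x=\varepsilon w$ and $\dot x\times w=0$, Eq. (3) gives

$$
P=-\frac{d}{dt}(\varepsilon w)+O(\varepsilon),\qquad
(x-a)\times P=-\frac d{dt}\big((x-a)\times\varepsilon w\big)+O(\varepsilon).
$$

Both have small impulse, and by Eq. (7) so does $d\times F^b$. The lemma follows from the identities

$$
F^b+\sigma d=\tfrac12(P\cdot d)\,d+(d\times F^b)\times d,\qquad F^a-\sigma d=P-(F^b+\sigma d).\qquad\square
$$

A beaded segment therefore acts on the structure as a straight string with tension $\sigma_i$.

### 4.2 Mean effective tension

Consider a bead that moves in a plane through a fixed chord, under a constant tension $U$ and without gravity or drag. Its normalized energy

$$
\Lambda_i=\frac{\frac12|w_i|^2+UL_i}{U\,l_i}\ \ge 1 \tag{10}
$$

is conserved.

**Lemma 4.2.** *Let $1\le\Lambda'<\Lambda''$. The Lebesgue mean of $\sigma_i$ over the planar states with $\Lambda'<\Lambda_i<\Lambda''$ lies between $U/\Lambda''$ and $U/\Lambda'$.*

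*Proof.* Use elliptic coordinates centered at the midpoint of the chord, so that the bead is at $\frac l2(\cosh\xi\cos\eta,\ \sinh\xi\sin\eta)$. Its distances to the pulleys are $\frac l2(\cosh\xi\pm\cos\eta)$. Hence

$$
L_i=l\cosh\xi,\qquad c_i=\frac{\cosh\xi\,\sin^2\eta}{\cosh^2\xi-\cos^2\eta},
$$

and the area element is $\frac{l^2}4(\cosh^2\xi-\cos^2\eta)\,d\xi\,d\eta$.

The integral of $c_i$ over the ellipse $L_i<\Lambda l$ is $\frac{\pi l^2}4\sqrt{\Lambda^2-1}$. The area of this ellipse is $\frac{\pi l^2}4\Lambda\sqrt{\Lambda^2-1}$. So the mean of $c_i$ over it is $1/\Lambda$.

At a fixed position, the velocity measure is $Ul\,d\Lambda\,d\varphi$, where $\varphi$ is the polar angle of $w_i$. The required mean is therefore a weighted mean of $U/\Lambda$ over $\Lambda'<\Lambda<\Lambda''$. $\square$

## 5. Fast dynamics of the beads

Fix the chord lengths $l=(l_1,\dots,l_m)$. Put bead $i$ at a point $y_i$ of its own plane, with pulleys at $(0,0)$ and $(l_i,0)$. With $L=\sum_iL_i$, the **planar system** is

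$$
\frac{dy}{ds}=w,\qquad \frac{dw}{ds}=-u\,\nabla L(y). \tag{11}
$$

Its state is $Y=(y,w)\in\mathbb R^{4m}$, and states with a bead at a pulley are excluded. Its vector field is $X_0+uX_1$, where $X_0=(w,0)$ and $X_1=(0,-\nabla L)$. A state is called generic if $y$ satisfies Eq. (1).

Three standard facts about a family of analytic vector fields on an $N$-dimensional manifold will be used [15, Chapters 5 and 8].

- **Nagano.** The dimension of the span of all Lie brackets is constant along trajectories of the family.
- **Chow–Rashevskii.** If this dimension is $N$ everywhere and the manifold is connected, any two points are joined by forward and backward arcs of the family.
- **Krener.** If this dimension is $N$ everywhere, each forward reachable set lies in the closure of its interior. Moreover, from each point there is a sequence of $N$ arcs of positive duration whose end point has an invertible derivative with respect to the durations.

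### 5.1 Rank condition

**Lemma 5.1.** *At every generic state, the Lie algebra generated by $X_0$ and $X_1$ spans $\mathbb R^{4m}$.*

*Proof.* Index the $2m$ pulley-to-bead vectors by $j$ and call them $q_j$. Let $w_j$ be the velocity of the corresponding bead, and put $Q_j(s)=|q_j+sw_j|^2$.

First suppose that these quadratics have $4m$ distinct nonreal roots. The fields $X_0$ and $X_1$ are Hamiltonian, with Hamiltonians $\frac12|w|^2$ and $L$. So $\operatorname{ad}_{X_0}^kX_1$ is, up to sign, the Hamiltonian field of

$$
\frac{d^k}{ds^k}L(y+sw)\Big|_{s=0}.
$$

It suffices to show that the differentials of these functions have no common kernel. Let $(\xi,\eta)$ be in that kernel, with components indexed in the same way as $w_j$. By analyticity,

$$
\sum_j\frac{(q_j+sw_j)\cdot(\xi_j+s\eta_j)}{\sqrt{Q_j(s)}}=0\qquad\text{for small }s.
$$

Continue this identity along a complex loop around one root of $Q_j$. Only the $j$th term changes sign, so its numerator vanishes identically. Its two lowest coefficients give

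$$
q_j\cdot\xi_j=0,\qquad q_j\cdot\eta_j+w_j\cdot\xi_j=0.
$$

The two vectors $q_j$ of each bead are independent, since $0<\theta_i<\pi$. Hence $\xi=0$, and then $\eta=0$.

Next take $w=\nabla L(y)$. For a vector $q_j$ of bead $i$,

$$
Q_j(s)=|q_j|^2+2(1+\cos\theta_i)\,(|q_j|s+s^2).
$$

Its roots are $-\frac12|q_j|\big(1\pm\sqrt{-1}\,\tan\frac{\theta_i}2\big)$. By Eq. (1), all these roots are nonreal and distinct.

Finally, let $w$ be arbitrary. By scaling and continuity, the roots for the velocity $w+\beta\nabla L(y)$ are nonreal and distinct when $\beta$ is large. The state with this velocity lies on the $X_1$-trajectory through $(y,w)$. Nagano's theorem completes the proof. $\square$

### 5.2 Steering at bounded energy

Fix $U\in(0,T)$ and $\lambda>1$. Let $\Omega_U$ be the bounded open set of states with $\Lambda_i<\lambda$ for all $i$. In this set, $L_i<\lambda l_i$. The field $Z=X_0+UX_1$ preserves volume and each $\Lambda_i$.

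**Lemma 5.2.** *For almost every state in $\Omega_U$, the trajectory of $Z$ exists for all time and returns arbitrarily close to that state at arbitrarily late times.*

*Proof.* Speeds in $\Omega_U$ are bounded by some $W$, so a trajectory can end only when a bead reaches a pulley. The set $N_\delta$ of states with a bead within $\delta$ of a pulley has volume $O(\delta^2)$.

A trajectory that ends at a time in $(\delta/W,S]$ spends a time of at least $\delta/W$ in $N_\delta$. By volume preservation and Fubini's theorem, the initial states of such trajectories have volume at most $SW\operatorname{vol}(N_\delta)/\delta=O(\delta)$. Let $\delta\to0$ and then $S\to\infty$. The same argument applies to negative times. Poincaré's recurrence theorem now gives the returns. $\square$

Call a piecewise constant control with positive durations **normal** if its end point has a surjective derivative with respect to the durations. Appending further arcs preserves normality, because their flows are local diffeomorphisms.

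**Lemma 5.3.** *Any generic state in $\Omega_U$ can be steered to any other, inside $\Omega_U$, by a normal control with values in $(0,T)$.*

*Proof.* Let $\mathcal R$ be the open subset of $\Omega_U$ where the Lie algebra has full rank. We first show that all generic states lie in one component $\mathcal M$ of $\mathcal R$.

By Lemma 5.1, shrinking the velocity connects a generic state $(y,w)$ to $(y,0)$ inside $\mathcal R$. Let $(y,0)$ and $(y',0)$ be two generic states in $\Omega_U$. After a small change of $y'$, each line segment $[y_i,y_i']$ misses the pulleys. Since $L_i$ is convex, the curve

$$
\big(y+\alpha(y'-y),\ \beta(y'-y)\big),\qquad 0\le\alpha\le1,
$$

lies in $\Omega_U$ for small $\beta>0$. It is a trajectory of $X_0$, so it lies in $\mathcal R$. This proves the claim.

Now apply the argument of [9, 10] inside $\mathcal M$. Choose $\delta>0$ with $U\pm\delta\in(0,T)$, and put $Z_\pm=Z\pm\delta X_1$. Start from any point of $\mathcal M$. Let $\mathcal A$ be the set reachable inside $\mathcal M$ by the fields $Z,Z_+,Z_-$, and let $\mathcal C$ be its closure in $\mathcal M$. By continuity, $\mathcal C$ is invariant under the three forward local flows.

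Write $\Phi^s$ for the flow of $Z$. By Krener's theorem and Lemma 5.2, the recurrent points of $\mathcal A$ are dense in $\mathcal C$. Their trajectories stay in $\mathcal M$ by Nagano's theorem. For such a point $Y$, take $s_k\to\infty$ with $\Phi^{s_k}Y\to Y$. Then

$$
\Phi^{-s}Y=\lim_k\Phi^{s_k-s}Y\in\mathcal C.
$$

So $\mathcal C$ is also invariant under the local flow of $-Z$. Since $-Z_\pm=Z_\mp-2Z$, the Lie product formula gives invariance under $-Z_\pm$. By the Chow–Rashevskii theorem, $\mathcal C=\mathcal M$.

By Krener's theorem in reversed time, the points that can reach a given target include an open set. This set meets the dense set $\mathcal A$, so the target is reachable. To make the control normal, begin with a normal control from Krener's theorem and then steer its end point to the target. $\square$

### 5.3 Tension programs

Fix a compact set $K\subset\mathcal T_\lambda$ and generic triangle shapes with $L_i<\lambda l_i$. For chord lengths $l$, let $Y^*(l)$ be the state with all beads at rest in the upper half-planes, forming triangles of these shapes. Let $\bar Y^*(l)$ be its mirror image in the chords. Both states are generic and lie in every $\Omega_U$.

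A **program** is a fixed finite list of tensions in $(0,T)$, together with positive durations that depend smoothly on the chord lengths $l$ and the initial state $Y$.

**Lemma 5.4.** *There are $\delta>0$ and finitely many programs with the following property. For every $l^0\in[l_-,l_+]^m$ and every unit vector $v\in\mathbb R^m$, one of the programs is defined whenever $|l-l^0|\le\delta$ and $|Y-Y^*(l)|\le\delta$, and for all such $(l,Y)$:*

*(a) it steers the planar system from $Y$ to $\bar Y^*(l)$;*

*(b) every bead stays at distance at least $\delta$ from its pulleys, and $L_i\le\lambda l_i-\delta$;*

*(c) the time mean $\bar\sigma$ of the effective tension vector satisfies*

$$
v\cdot\bar\sigma\ \ge\ \max_{\tau\in K}v\cdot\tau+\delta. \tag{12}
$$

*The paths are uniformly bounded. The durations are uniformly bounded above and away from zero, and they are uniformly Lipschitz in $(l,Y)$.*

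*Proof.* Fix $l^0$ and $v$, and let $\tau^0$ maximize $v\cdot\tau$ on $K$. Choose $\alpha>0$ such that $\tau^1=\tau^0+4\alpha v\in\mathcal T_\lambda$. Then choose $U$ with

$$
\max_i\tau_i^1<U<\min\big(T,\ \lambda\min_i\tau_i^1\big).
$$

Each number $U/\tau_i^1$ lies in $(1,\lambda)$. Let $\Sigma\subset\Omega_U$ be the set on which each $\Lambda_i$ lies in a short interval around $U/\tau_i^1$. This set is invariant under $Z$. By Lemma 4.2, if the intervals are short enough, the mean of $v\cdot\sigma$ over $\Sigma$ is at least $v\cdot\tau^0+3\alpha$.

By Birkhoff's theorem, the long-time mean of $v\cdot\sigma$ exists almost everywhere and has the same integral as $v\cdot\sigma$. It is therefore at least $v\cdot\tau^0+3\alpha$ on a set of positive measure. Ergodicity is not needed. Choose a point $Y^1$ in this set that is generic and recurrent.

Join three controls:

1. Steer $Y^*(l^0)$ to $Y^1$ by a normal control from Lemma 5.3.
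2. Hold $u=U$ until a late time at which the state is very close to $Y^1$.
3. Steer to $\bar Y^*(l^0)$ by slightly changing the durations of a fixed normal control from $Y^1$ to $\bar Y^*(l^0)$.

The third step is possible by the implicit function theorem. The first and third stages have bounded duration, while the second can be arbitrarily long. So the mean of $v\cdot\sigma$ over the whole path can be made at least $v\cdot\tau^0+2\alpha$.

The joined control is normal, and its path is a compact subset of $\Omega_U$. The implicit function theorem gives smooth durations satisfying (a) near $(l^0,Y^*(l^0))$. By continuity, (b) and (c) hold with a positive margin on a compact neighborhood of this point, and for all unit vectors near $v$.

Finally, cover the compact set of pairs $(l^0,v)$ by finitely many of the resulting neighborhoods, each shrunk by half. Take $\delta$ smaller than all their radii and margins. $\square$

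## 6. Shape control with one motor

### 6.1 Control law

The command $\tau(t)\in K$ need not be known in advance. The controller keeps the impulse deficit

$$
D(t)=\int_0^t(\tau-\sigma)\,dt'.
$$

For a bead off the line of its chord, write $x_i=a_i+z_id_i+\rho_i\nu_i$, where $\rho_i>0$ and $\nu_i$ is a unit vector perpendicular to $d_i$. The measured planar state is

$$
Y=\big(z_i,\ \rho_i,\ w_i\cdot d_i,\ w_i\cdot\nu_i\big)_{i=1}^m.
$$

The remaining component of $w_i$ is $h_i/\rho_i$. The triangle shapes in Section 5.3 are taken to be the initial ones, so $Y(0)=Y^*(l(0))$.

The law runs in **cycles**, with $t_0=0$. The cycle that starts at $t_k$ has three steps.

1. Select the program of Lemma 5.4 for $l^0=l(t_k)$ and $v=D(t_k)/|D(t_k)|$. If $D(t_k)=0$, use any unit vector.
2. Measure $(l,Y)$ and run the program, with its durations multiplied by $\varepsilon$. This is one **stroke**.
3. Measure $(l,Y)$ again and run a second stroke of the same program.

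Each stroke carries every bead to the opposite side of its chord. The second stroke is thus nearly the mirror image of the first, and this cancels the drift in Eq. (8).

### 6.2 Error dynamics

**Theorem 6.1 (one tension emulates many).** *Let Assumption 2.1 hold. Fix $\lambda>1$, a compact set $K\subset\mathcal T_\lambda$, the constants in Eq. (5), and generic initial triangle shapes with $L_i<\lambda l_i$. There is a number $\gamma_0$ with the following property. Let $0<t_f\le\infty$, and assume $\gamma\ge\gamma_0$ if $t_f=\infty$. Then there are $\mu_0>0$ and $C$ such that, for every $\mu\le\mu_0$ and every measurable command $\tau(t)\in K$, the following hold as long as $t\le t_f$ and Eq. (5) remains valid.*

*(i) The law is well defined, and $u$ is piecewise constant with values in a finite subset of $(0,T)$.*

*(ii) No bead reaches either of its pulleys, and $L_i<\lambda l_i$.*

*(iii) For every segment and all times $t'\le t''$,*

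$$
\Big|\int_{t'}^{t''}(F_i^a-\tau_id_i)\,dt\Big|+\Big|\int_{t'}^{t''}(F_i^b+\tau_id_i)\,dt\Big|\le C\sqrt\mu\,(1+t''-t').
$$

*Proof.* Put

$$
\varepsilon_1=(1+\gamma)\varepsilon,\qquad H=\max_i|h_i|,\qquad p=|Y-Y^*(l)|.
$$

In Steps 1–3, all constants are independent of $\mu$, $\gamma$, $t_f$, and the command.

**Step 1: one stroke.** Suppose that a stroke starts with $p\le\delta$, with $|l-l^0|\le\delta$, and with $\varepsilon_1+H$ below a sufficiently small constant.

Freeze the pulleys at their positions at the start of the stroke. Place the planar path of Lemma 5.4 in the planes spanned by $d_i$ and $\nu_i$. This reference path solves Eq. (6) with frozen pulleys and without the last two terms. It has the same tension as the true motion.

The two initial states differ by $O(H)$. The stroke has bounded duration in fast time, so the true pulleys move by $O(\varepsilon)$. By Lemma 5.4(b), the vector field is uniformly Lipschitz near the reference path. Gronwall's inequality shows that the true states $(x_i,w_i)$ stay within $O(\varepsilon_1+H)$ of that path.

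This has four consequences.

- Statement (ii) holds during the stroke, and $w_i$ is bounded. By Eq. (8), $H$ changes by $O(\varepsilon_1)$.
- The true mean of $\sigma$ over the stroke satisfies Eq. (12) with $\delta/2$ in place of $\delta$.
- At the end of the stroke, each $\nu_i$ has been reversed, up to an error $O(\varepsilon_1+H)$.
- The reference path ends exactly at $\bar Y^*(l)$, whose cylindrical coordinates are those of $Y^*(l)$. So, whatever the initial value of $p\le\delta$, the values at the end of the stroke satisfy

$$
p\le C_0(\varepsilon_1+H). \tag{13}
$$

**Step 2: angular momentum.** Write $H_k=H(t_k)$ and $\Delta_k=t_{k+1}-t_k$. The ratio $\Delta_k/\varepsilon$ is bounded above and away from zero. Suppose that Eq. (13) holds at $t_k$ and that $\varepsilon_1+H_k\le\delta_1$. If the constant $\delta_1$ is small enough, Step 1 applies to both strokes, and Eq. (13) holds again at $t_{k+1}$.

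Let $\Gamma$ be the path of the selected program from $Y^*(l^0)$ with lengths $l^0$, placed in the planes of the beads at time $t_k$. Let $\bar\Gamma$ be its mirror image in the chords. Following $\Gamma$ and then $\bar\Gamma$ returns each bead to its starting point. Reflection in the chord also reverses the sign of $(x_i-a_i)\times w_i$. Hence, over these two paths together,

$$
\int w_i\,ds=0,\qquad \int(x_i-a_i)\times w_i\,ds=0. \tag{14}
$$

The reference paths of the two strokes have initial states, chords, planes, and durations within $O(\varepsilon_1+H_k)$ of those of $\Gamma$ and $\bar\Gamma$. This follows from Step 1, Eq. (13), and the Lipschitz dependence in Lemma 5.4. Therefore the two integrals in Eq. (14), taken over the true cycle, are $O(\varepsilon_1+H_k)$.

Integrate Eq. (8) over the cycle with the factor $e^{-\gamma(t_{k+1}-t)}=1+O(\varepsilon_1)$. By Eq. (5), the coefficients $\dot a_i$, $d_i$, and $\dot d_i$ vary by only $O(\varepsilon)$ during the cycle. We obtain

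$$
H_{k+1}\le e^{-\gamma\Delta_k}H_k+C_1\Delta_k(\varepsilon_1+H_k).
$$

Decrease $\delta_1$ so that $\gamma\Delta_k\le1$ and $C_1\Delta_k\le1$. Then

$$
H_{k+1}\le\big(1+(C_1-\gamma/2)\Delta_k\big)H_k+C_1\varepsilon_1\Delta_k. \tag{15}
$$

Initially $H=p=0$. For any $\gamma\ge0$, Eq. (15) gives $\varepsilon_1+H_k\le\varepsilon_1e^{C_1t_k}$. For $\gamma\ge\gamma_0:=4C_1$, it gives $H_k\le\varepsilon_1$ for all $k$.

In both cases of the theorem, a small enough $\mu_0$ therefore keeps $\varepsilon_1+H_k\le\delta_1$ for all $t_k\le t_f$. This closes the induction and proves (i) and (ii). The bounds of Step 1 also apply to the elapsed part of an unfinished cycle.

**Step 3: impulse deficit.** Write $D_k=D(t_k)$. By Step 1 and the selection rule,

$$
D_k\cdot(D_{k+1}-D_k)\le-\tfrac12\delta\,\Delta_k|D_k|.
$$

Also $|\dot D|\le\sqrt m\,T$. Hence

$$
|D_{k+1}|^2\le|D_k|^2-\delta\Delta_k|D_k|+mT^2\Delta_k^2.
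$$

Thus $|D_{k+1}|\le|D_k|$ whenever $|D_k|\ge mT^2\Delta_k/\delta$. Since $D(0)=0$ and $D$ changes by $O(\varepsilon)$ within a cycle, $|D(t)|=O(\varepsilon)$ throughout.

**Step 4: forces.** By Step 3, $\tau_i-\sigma_i$ has small impulse, and so does $(\tau_i-\sigma_i)d_i$. By (ii), Lemma 4.1 applies with $R=\lambda l_+$. Adding the two estimates proves (iii). $\square$

### 6.3 Attainable motions

**Theorem 6.2.** *Let Assumption 2.1 hold, with any $\gamma\ge0$. Let $t_f<\infty$. In (a) and (b), the CTS starts from the same nodal state as the TTS, with fixed generic bead positions.*

*(a) Let $\tau=\kappa(t,n,\dot n)$ be a control law for the TTS that is measurable in $t$ and uniformly Lipschitz in the state. Suppose that it takes values in a compact set $K\subset\mathcal T_\lambda$ and produces a motion $n^*$ on $[0,t_f]$. If initially $L_i<\lambda l_i$, then for small $\mu$ the one-motor law with command $\kappa(t,n,\dot n)$ gives*

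$$
\max_{[0,t_f]}\big(|n-n^*|+|\dot n-\dot n^*|\big)\le C\sqrt\mu.
$$

*(b) Let $n^*$ be any motion of the TTS on $[0,t_f]$ with measurable tensions in $[0,T]^m$, and let $\eta>0$. For all sufficiently small $\mu$, one motor with $0<u<T$ keeps $(n,\dot n)$ within $\eta$ of $(n^*,\dot n^*)$. The bead excursions have a bound that may depend on $\eta$ but not on $\mu$.*

*(c) Conversely, consider motions of the beaded CTS on $[0,t_f]$ with $\mu\to0$, arbitrary measurable tensions $0\le u\le T$, and a common bound on $|x_i-a_i|$. Suppose that their nodal states converge uniformly to a path on which all members have positive length. Then that path is a motion of the TTS with tensions in $[0,T]^m$.*

*Proof.* (a) Fix a thin tube around $(n^*,\dot n^*)$. While the nodal state is in the tube, $f$ is bounded and each string force is at most $T$. So Eq. (5) holds with constants independent of $\mu$. By Theorem 6.1, the term $r$ in Eq. (4) has small impulse.

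Subtract the integral forms of Eqs. (2) and (4) and apply Gronwall's inequality. This gives the estimate up to the first exit from the tube. For small $\mu$, the estimate rules out such an exit.

(b) For small $\alpha>0$, replace each tension $\tau_i$ by $(1-2\alpha)\tau_i+\alpha T$. By Gronwall's inequality, the TTS motion changes by $O(\alpha)$. The new command lies in $[\alpha T,(1-\alpha)T]^m$. Apply (a), with $\lambda$ larger than $1/\alpha$ and than all initial ratios $L_i/l_i$.

(c) Eq. (5) holds uniformly along a tail of the sequence. By Lemma 4.1,

$$
M\dot n(t)-M\dot n(0)=\int_0^t\big(f-A(n)\sigma\big)\,dt'+O(\sqrt\mu).
$$

Since $0\le\sigma_i\le T$, a subsequence of the functions $\sigma$ converges weak-$*$ in $L^\infty$ to some $\tau$ with values in $[0,T]^m$. The terms $f$ and $A(n)$ converge uniformly. Passing to the limit gives Eq. (2). $\square$

### 6.4 Shape objectives

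Following [4], let $E_c^{\mathsf T}n$ be the coordinates of interest, let $\bar n_c(t)$ be their twice continuously differentiable target, and put $e=E_c^{\mathsf T}n-\bar n_c$. Choose constant matrices $\psi$ and $\phi$ such that $\ddot e+\psi\dot e+\phi e=0$ is exponentially stable. For the TTS, this error equation is equivalent to

$$
E_c^{\mathsf T}M^{-1}A(n)\,\tau=E_c^{\mathsf T}M^{-1}f-\ddot{\bar n}_c+\psi\dot e+\phi e. \tag{16}
$$

With one clustered string and no beads, all entries of $\tau$ must be equal, so Eq. (16) has one unknown. With beads, all $m$ unknowns can be used.

**Theorem 6.3.** *Take the setting of Theorem 6.1, with $\gamma\ge\gamma_0$ and small $\mu$. Use a measurable solution $\tau\in K$ of Eq. (16) as the command. As long as this solution is available and Eq. (5) holds,*

$$
|(e,\dot e)(t)|\le C\exp(-ct)\,|(e,\dot e)(0)|+C\sqrt\mu, \tag{17}
$$

*with $c>0$ and $C$ independent of $t$ and $\mu$.*

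*In particular, suppose that $E_c=I$ and that both conditions hold whenever the state is in a tube of fixed radius around the target. Then Eq. (17) holds for all $t\ge0$, provided that $\mu$ and the initial error are small.*

*Proof.* By Eqs. (4) and (16), the vector $\zeta=(e,\dot e)$ satisfies $\dot\zeta=G\zeta+Br$, where $G$ and $B$ are constant and $G$ is Hurwitz. Fix $t$ and put $R(t')=\int_{t'}^tr$. Theorem 6.1 gives $|R(t')|\le C\varepsilon(1+t-t')$. Integration by parts yields

$$
\zeta(t)=\exp(Gt)\big(\zeta(0)+BR(0)\big)-\int_0^tG\exp\big(G(t-t')\big)BR(t')\,dt'.
$$

This proves Eq. (17). In the last case, Eq. (17) prevents a first exit from the tube. $\square$

### 6.5 Lower bounds

The order of the error in Theorem 6.1 cannot be improved by any control law.

**Proposition 6.4.** *Let $\tau$ be a constant command with $\tau_j>\tau_i$ for some $i,j$. Let $u(t)\in[0,T]$ be any control for which Eq. (5) and a fixed bound on the bead excursions hold on a fixed finite interval $[0,t_f]$. Let $\eta$ be the largest value of the left side of Theorem 6.1(iii) over all segments and subintervals. Then $\eta\ge c\sqrt\mu$ for small $\mu$, with $c>0$ independent of $u$.*

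*Proof.* Integrating Eq. (3) from rest gives $\mu|\dot x_i|\le\eta+C\mu$. Integration by parts gives $|\int_0^{t_f}(\sigma_k-\tau_k)\,dt|\le C\eta$ for every segment $k$.

Let $o_i$ be the midpoint of chord $i$. Since $L_i\ge l_i$ and $u\ge\max(\sigma_i,\sigma_j)$,

$$
(x_i-o_i)\cdot P_i=uL_i-l_i\sigma_i\ \ge\ l_-(u-\sigma_i)\ \ge\ l_-(\sigma_j-\sigma_i).
$$

Integrate over $[0,t_f]$. Substitute Eq. (3) on the left and integrate by parts. The result is

$$
l_-t_f(\tau_j-\tau_i)\le\int_0^{t_f}\mu|\dot x_i|^2dt+C(\eta+\mu)\le C\Big(\frac{\eta^2}\mu+\eta+\mu\Big).
$$

The left side is a positive constant, which proves the claim. $\square$

Nor can one bead replace more than one motor.

**Proposition 6.5.** *Suppose that the segments are grouped into $k$ driven strings and that only $j$ segments carry a bead. Fix an initial nodal state. Assume that, for an open set of constant tension vectors, the TTS motions from that state are limits of the kind in Theorem 6.2(c). Then $j+k\ge\operatorname{rank}A(n(0))$.*

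*Proof.* On a segment without a bead, let $\sigma_i$ be the tension of its string. Then $\sigma$ takes values in a fixed subspace $\mathcal W$ of dimension at most $j+k$. Lemma 4.1 applies to each beaded segment separately, so the proof of Theorem 6.2(c) gives limit tensions $\tau(t)\in\mathcal W\cap[0,T]^m$.

For each constant vector $\tau^0$ in the open set, we thus have $A(n(t))\tau^0=A(n(t))\tau(t)$ for almost every $t$. Letting $t\to0$ along a subsequence gives $A(n(0))\tau^0\in A(n(0))\mathcal W$. These vectors span the range of $A(n(0))$. $\square$

## 7. Examples

### 7.1 A planar T-bar with one string

The T-bar in [4] has two bars and four strings, and three driven strings move its short bar by $0.4$ m. Place the nodes at $(0,\pm1)$ and $(\pm0.5,y)$, in meters. In a self-equilibrium, the tension $\tau_+$ of the upper strings and the tension $\tau_-$ of the lower strings satisfy

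$$
\frac{\tau_+}{\tau_-}=\sqrt{\frac{1+0.25/(1-y)^2}{1+0.25/(1+y)^2}}.
$$

If one string without beads runs around the perimeter, then $\tau_+=\tau_-$. Only $y=0$ is then an equilibrium in this family.

As $y$ goes from $0$ to $0.4$, the ratio increases from $1$ to about $1.226$. With $T$ above the prestress, these tension vectors have a compact neighborhood $K$ in $\mathcal T_{1.25}$. By Theorem 6.2(a), one motor and four sufficiently light beads reproduce any finite-time maneuver with commands in $K$. Since $L_i<1.25\,l_i$, each bead stays within $0.375\,l_i$ of the line of its chord.

### 7.2 A six-bar tensegrity icosahedron

This structure has 24 strings, with four at each node. Its string network is connected and so has an Euler circuit. In the symmetric prestressed state, all strings carry the same tension.

Let each of the 24 commands vary independently within $10\%$ of that tension. Their ratio is then at most $11/9<1.25$. One motor, with a tension limit above the largest command, reproduces the resulting finite-time motions to within $O(\sqrt\mu)$. The bead excursions obey the same bound as in Section 7.1.

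## 8. Conclusion

The equal tension along a clustered string does not have to restrict the motions of a tensegrity. With one light bead on each segment, a single motor approximates every finite-time motion of the structure with separately driven strings. The tension limit is the same, however many strings there are. For commands in a compact admissible set, the impulse error has the optimal order $\sqrt\mu$, and the swing of the beads is bounded in terms of the ratio of the commanded tensions.

The cost is paid in speed and sensing. The motor switches on the time scale $\sqrt\mu$ and reels string at speeds up to order $1/\sqrt\mu$, and the state of every bead must be measured. The programs come from a recurrence argument, so the proof does not bound their length or the growth of the constants with $m$. Finding short programs, and including pulley friction, string mass, and contacts, remain open.
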